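# Sharp Worst-Case Error Growth for Control Constrained Smoothing Splines

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the smoothing spline of a single-input, single-output linear system without zeros whose control is restricted to a compact interval. The sampling period is fixed and preserves observability, the penalty is fixed, the true control obeys the constraint, and the noise is bounded. If the system has a nonzero imaginary eigenvalue, the worst error in the terminal state of a record of length $n$ has exact order $\sqrt{\log n}$, whatever the rest of the spectrum. Inside the record the worst error is at least of order $n^{1/4}$. If the $d\ge2$ imaginary eigenvalues are simple and commensurate, its exact order is $n^{(d-1)/(3d-2)}$. The exponent depends on arithmetic: for two undamped oscillators it is $3/10$ when the frequency ratio is rational and $1/4$ when it is badly approximable. Without a nonzero imaginary eigenvalue, both errors are bounded.**

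## I. Introduction

A smoothing spline recovers a curve from noisy samples by balancing fit against roughness. In the control theoretic version [5], the curve $f$ is the output of a linear system with input $u$, and one minimizes

$$\sum_j\big(y_j-f(t_j)\big)^2+\alpha\int u^2(t)\,dt. \tag{1}$$

Shen and Wang [16] added a convex constraint $u(t)\in\Omega$ and derived optimality conditions, intended as a basis for studying the estimation error. Shen and Lebair [15] developed the optimality and computational theory further. Error analysis has concentrated on derivative constraints, where the system is a chain of integrators. Its main tool is a sup-norm stability bound independent of the sample size. Such bounds are proved in [17] and [9] for related estimators with prescribed knots. They are nonlinear counterparts of Shadrin's theorem on spline projectors [14], which is extended to Chebyshev splines on a fixed interval in [7].

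For general dynamics, the same stability question arises in state estimation. The terminal state of the spline is a constrained *full information estimate*, with no prior and no discounting. Rawlings and Ji [11] raised the problem of robustness of full information estimates under persistent bounded disturbances. Positive results add a maximum term to the cost [6], discount old data [8], or assume incremental stabilizability [1], which a saturated input need not provide. Divergence of an unconstrained Kalman filter for an unstabilizable system is exhibited in [12]. Under a turnpike hypothesis, [13] gives guarantees for estimates taken from inside the record. To our knowledge, the worst-case error of the constrained spline for general dynamics has not been determined.

In this paper we study that error for the systems without zeros treated in [16], with a compact interval $\Omega$, a fixed penalty, a fixed sampling period that preserves observability, and bounded noise. Let $F_n$ be the worst error at the end of a record of length $n$, and $S_n$ the worst error over the whole record. We prove the following.

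| Eigenvalues on the imaginary axis | $F_n$ | $S_n$ |
|---|---|---|
| none, or only $0$ with any multiplicity | $O(1)$ | $O(1)$ |
| at least one nonzero, any multiplicities | $\asymp\sqrt{\log n}$ | $\ge cn^{1/4}$ |
| $d\ge2$, all simple | $\asymp\sqrt{\log n}$ | $O(n^{(d-1)/(3d-2)})$ |
| $d\ge2$, simple and commensurate | $\asymp\sqrt{\log n}$ | $\asymp n^{(d-1)/(3d-2)}$ |
| two simple pairs, badly approximable ratio | $\asymp\sqrt{\log n}$ | $O((n\log n)^{1/4})$ |

The unconstrained spline has bounded error in every case. Thus imposing a correct constraint can destroy stability. In the worst case, the estimate that also uses future samples is then far less accurate than the estimate that does not.

The lower bounds rest on one mechanism. Shifting the switching times of a saturated control moves an oscillator sideways, at only second order cost in the forward direction. The upper bound for $F_n$ uses a weight that decays like the reciprocal of the age of a sample. Its commutator with the adjoint dynamics is, to leading order, a lossless system. We do not determine the exact order of $S_n$ for oscillatory systems with repeated imaginary eigenvalues or incommensurate frequencies.

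Section II formulates the problem, and Section III derives the error system and the basic tools. Sections IV and V treat $F_n$ and $S_n$. Section VI covers systems without oscillatory modes.

## II. Problem Formulation

Take the sampling period as the unit of time, fix $\sigma>0$, and consider the observations

$$y_j=f(j)+\varepsilon_j,\qquad |\varepsilon_j|\le\sigma,\qquad j=0,\dots,n. \tag{2}$$

Here $f=c^Tx$ and $\dot x=Ax+bu$ in $\mathbb R^\ell$. As in assumption A.1 of [16], let $c^TA^kb=0$ for $k\le\ell-2$ and $c^TA^{\ell-1}b=1$. In the coordinates $x=(f,\dots,f^{(\ell-1)})$, the constrained system is

$$L(D)f=u,\qquad u(t)\in\Omega=[\mu_1,\mu_2],\qquad \mu_1<\mu_2, \tag{3}$$

where $L$ is the characteristic polynomial of $A$ and $D=d/dt$. We write $L$ for $L(D)$ and $\mathcal N$ for its kernel. Throughout we assume:

**H**: Distinct roots of $L$ do not differ by an integer multiple of $2\pi i$.

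Equivalently, no nonzero element of $\mathcal N$ vanishes at $\ell$ consecutive integers. This is the rank condition H of [16] for our design.

Fix $\alpha>0$. The spline $\hat f$, with state $\hat x$ and control $\hat u$, is the unique minimizer of (1) on $[0,n]$ subject to (3), with $t_j=j$. Define

$$F_n:=\sup|\hat x(n)-x(n)|,\qquad S_n:=\sup\max_{0\le t\le n}|\hat x(t)-x(t)|,$$

where the suprema run over all $f$ and $\varepsilon$ satisfying (2)–(3).

Let $\Lambda:=\{\omega\in\mathbb R:L(i\omega)=0\}$, and let $m_\omega$ be the multiplicity of $i\omega$. The system is *oscillatory* if $\Lambda$ has a nonzero element. From now on $n$ is sufficiently large, and $c,C$ denote positive constants that depend only on $L,\Omega,\alpha,\sigma$ and on fixed auxiliary functions.

For a function $e$, put $x_e=(e,\dots,e^{(\ell-1)})$. If $|Le|\le C$ and $J$ consists of $\ell$ consecutive integers within distance $\ell$ of $t$, then **H** and variation of constants give

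$$1+|x_e(t)|\asymp1+\max_{j\in J}|e(j)|. \tag{4}$$

In particular, our bounds for $S_n$ also hold for the worst value of $\|\hat f-f\|_\infty$.

*Example 2.1:* For the harmonic oscillator $L(s)=s^2+1$, the results below give $F_n\asymp\sqrt{\log n}$ and $S_n\asymp n^{1/4}$. For $L(s)=(s^2+1)(s^2+4)$ they give $S_n\asymp n^{3/10}$. For $L(s)=(s^2+1)(s^2+2)$ they give $cn^{1/4}\le S_n\le C(n\log n)^{1/4}$.

*Remark 2.1:* If the constraint is dropped from the minimization, the error is bounded. Let $\Delta$ be the difference operator of order $\ell$ that annihilates the samples of $\mathcal N$, and $\mathsf G$ the Gram matrix of its Peano kernels. The residual is $\Delta^T(\Delta\Delta^T+\alpha^{-1}\mathsf G)^{-1}\Delta y$, and $\Delta y$ is bounded. The inverted matrix is banded Toeplitz with symbol $|\Delta(e^{i\xi})|^2\big(1+\alpha^{-1}\sum_k|L(i\xi+2\pi ik)|^{-2}\big)$, which is positive by **H**. Its inverse is therefore uniformly bounded in the maximum norm [4].

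## III. Optimality Conditions and the Error System

### A. Characterization of the errors

Put $P(s):=L(-s)$ and $\gamma_\omega:=m_\omega!/L^{(m_\omega)}(i\omega)$. Partial fractions give a real fundamental solution of $L$ of the form

$$G(t)=\mathbf 1_{t>0}\sum_{\omega\in\Lambda}\pi_\omega(t)e^{i\omega t}+G_0(t),\qquad |G_0(t)|\le Ce^{-c|t|}, \tag{5}$$

where $\pi_\omega$ is a polynomial with leading term $\gamma_\omega t^{m_\omega-1}/(m_\omega-1)!$.

Call $r\in\mathbb R^{n+1}$ *admissible* if $\sum_jr_j\phi(j)=0$ for all $\phi\in\mathcal N$. Its *switching function* is

$$q(t):=\sum_jr_jG(j-t),\qquad\text{so that}\qquad Pq=\sum_jr_j\delta_j. \tag{6}$$

Any other fundamental solution gives the same $q$. Choosing the causal and the anticausal one shows that $q$ vanishes outside the convex hull of the support of $r$.

By [16, Theorem 3.2 and Proposition 3.1], $\hat f$ is optimal if and only if the residual $r_j=y_j-\hat f(j)$ is admissible and $\hat u$ is the pointwise projection of $q/\alpha$ onto $\Omega$. Rescaling time and sampling at the endpoints do not affect that result.

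*Lemma 3.1:* (a) The error $e=\hat f-f$ and the function $v=Le$ satisfy $|v|\le\mu_2-\mu_1$ and $r_j+e(j)=\varepsilon_j$. Moreover $qv\ge0$ wherever $|q|\ge C$, and hence $|qv|\le qv+C$.

(b) Conversely, suppose that for each large $n$ we have a function $e$ and an admissible $r$ such that $v=Le$ and $r_j+e(j)$ are bounded uniformly in $n$. Suppose also that $qv\ge0$, and that the infimum of $|q|$ over $\{v\ne0\}$ tends to infinity with $n$. Then, for a constant $\kappa>0$ and all large $n$, $\kappa e$ is the error of the spline for some data satisfying (2)–(3).

*Proof:* If $|q|$ is large, then $\hat u=\mu_2$ for $q>0$ and $\hat u=\mu_1$ for $q<0$. This gives (a).

For (b), let $\hat u$ be the projection of $\kappa q/\alpha$ onto $\Omega$, and let $L\hat f=\hat u$. Put $y_j=\hat f(j)+\kappa r_j$ and $f=\hat f-\kappa e$. Then $\hat f$ is the spline for $y$. For small $\kappa$ and large $n$, we have $Lf=\hat u-\kappa v\in\Omega$ and $|y_j-f(j)|\le\sigma$. ■

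*Remark 3.1:* If $\mu_1<0<\mu_2$, then $\hat u$ always has the sign of $q$, and (b) holds uniformly in $\alpha>0$. In that case no deterministic choice $\alpha=\alpha_n$ avoids the lower bounds of this paper.

### B. Local interpolation and sublevel sets

For $t\in[k,k+1)\subset[0,n]$, use the nodes $k-\ell+1,\dots,k$, or the nodes $0,\dots,\ell-1$ if $k<\ell-1$. Let $l_j(t)$ be the Lagrange basis of $\mathcal N$ at these nodes, with $l_j(t)=0$ for other $j$. The $l_j$ are uniformly bounded and vanish for $|t-j|>\ell$. Variation of constants gives

$$\Big|e(t)-\sum_jl_j(t)e(j)\Big|\le C\int_{[0,n]\cap[t-\ell,t+\ell]}|Le|. \tag{7}$$

*Lemma 3.2:* (a) If $\omega\in\Lambda$ and $\ell\le j\le n-\ell$, then $\int l_j(t)e^{i\omega t}dt=e^{i\omega j}$.

(b) For such $\omega$ and $j$, for $m=m_\omega$, and for smooth $\chi$,

$$\int l_j\,P\big(|\gamma_\omega|^2\chi e^{i\omega t}\big)dt=\gamma_\omega e^{i\omega j}(-D)^m\chi(j)+O\Big(\max_{m<k\le\ell+1}\ \sup_{|t-j|\le\ell}|\chi^{(k)}(t)|\Big).$$

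(c) Let $q_0$ be real, smooth and supported in $[0,n]$. Then $r_j:=\int l_jPq_0$ is admissible, and its switching function satisfies $|q(t)-q_0(t)|\le C\sup_{|\tau-t|\le\ell}|Pq_0(\tau)|$.

*Proof:* For the stated $j$ we have $l_j(t)=l(t-j)$, where $\sum_{k\in\mathbb Z}l(t-k)e^{-i\omega k}=e^{-i\omega t}$. Multiply by $e^{i\omega t}$ and integrate over $[0,1]$ to get (a). Part (b) follows because the lowest order term of $P(s+i\omega)$ is $(-s)^m/\overline{\gamma_\omega}$.

In (c), $\sum r_j\phi(j)=\int\phi\,Pq_0=0$ for $\phi\in\mathcal N$. Also

$$q(t)-q_0(t)=\int Pq_0(\tau)\Big[\sum_jl_j(\tau)G(j-t)-G(\tau-t)\Big]d\tau.$$

The bracket vanishes for $|\tau-t|>\ell$ and is bounded otherwise. ■

We say that the sequence $r$ in (c) is *generated* by $q_0$.

*Lemma 3.3:* Let $\phi\ne0$ be a real solution of a fixed linear homogeneous equation of order $k\ge2$ with constant coefficients. On any unit interval $J$, the set $\{|\phi|\le\epsilon\max_J|\phi|\}$ has measure at most $C\epsilon^{1/(k-1)}$.

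*Proof:* Normalize the maximum to $1$. All derivatives up to order $k$ are bounded, and at every point one of $\phi,\dots,\phi^{(k-1)}$ has modulus at least $c$. Thus $J$ splits into boundedly many intervals, on each of which one such derivative has modulus at least $c/2$. Now use van der Corput's sublevel bound [3]: if $|\phi^{(p)}|\ge1$ on an interval and $p\ge1$, then $|\{|\phi|\le\epsilon\}|\le C_p\epsilon^{1/p}$. ■

### C. Responses to modulated periodic controls

Let $h\ge n^{1/3}$ and $[t_0,t_0+h]\subset[0,n]$, and write $\tilde t=(t-t_0)/h$. For periodic $W$, let $\widehat W(\omega)$ be the long-time mean of $W(t)e^{-i\omega t}$.

*Lemma 3.4:* Fix a period and $B\in C_c^\infty(0,1)$. If $W$ has that period and $v(t)=B(\tilde t)W(t)$, then on $[0,n]$

$$(G*v)(t)=\sum_{\omega\in\Lambda}\widehat W(\omega)e^{i\omega t}\int_{-\infty}^t\pi_\omega(t-s)B(\tilde s)\,ds+O(\|W\|_\infty).$$

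*Proof:* The term $G_0*v$ is $O(\|W\|_\infty)$. A shift by one period multiplies $W(s)e^{-i\omega s}-\widehat W(\omega)$ by a fixed unimodular constant, and the function has mean zero if that constant is $1$. It therefore has primitives of every order that are $O(\|W\|_\infty)$. Integrate its contribution by parts $N$ times. The boundary terms are $O(\|W\|_\infty)$, and the remaining integral is $O(n^\ell h^{\ell-N}\|W\|_\infty)$. Take $N=4\ell$. ■

The next lemma describes the sideways displacement mentioned in the Introduction.

*Lemma 3.5:* Let the system be oscillatory, with $\omega=\max\Lambda$, $m=m_\omega$ and $\gamma=\gamma_\omega$. Fix a smooth $B$ with $B(0)=0$ and $B'\in C_c^\infty(0,1)$. Given $M>0$, $0<\delta<1/4$ and $\Theta(t)=\omega t+\vartheta$, there is a function $v$ supported in $[t_0,t_0+h]\cap\{|\cos\Theta|\ge\delta\}$ such that $v\cos\Theta\ge0$, $|v|\le CM/(\delta h^m)$, and on $[0,n]$

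$$G*v=MB(\tilde t)\operatorname{Re}(-i\gamma e^{i\Theta})+O\Big(\frac Mh+\frac M{\delta h^m}+\delta M\Big(\frac{n-t_0}h\Big)^{m-1}\Big). \tag{8}$$

*Proof:* Let $I$ be the indicator of $\{\delta\le|\cos\Theta|\le2\delta\}$. Put $W_0=I\operatorname{sgn}\cos\Theta$ and $W_1=I\operatorname{sgn}\sin\Theta$. Their spectra consist of odd multiples of $\omega$, so they meet $\Lambda$ only in $\pm\omega$. Their first harmonics are $w_0\cos\Theta$ and $w_1\sin\Theta$, with $w_0=O(\delta^2)$ and $w_1\asymp\delta$. Choose $B_0\in C_c^\infty(0,1)$ with $B_0\ge|B^{(m)}|$, and set

$$v=\frac M{w_1h^m}\big[B^{(m)}(\tilde t)W_1+B_0(\tilde t)W_0\big].$$

The support, sign and size conditions hold. Apply Lemma 3.4. In the response to the $W_1$ term, the leading terms of $\pi_{\pm\omega}$ give the main term of (8), and their other terms give $O(M/h)$. The remainder in Lemma 3.4 gives the second error term. The first harmonic of $W_0$ gives the third. ■

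## IV. Error of the Terminal State

### A. An upper bound for every system

*Theorem 4.1:* Under **H**, $F_n\le C\sqrt{\log n}$.

*Proof:* Let $e,v,r,q$ be as in Lemma 3.1(a). Put $\rho(t)=\rho_*+n-t$ and $\rho_j=\rho(j)$. Constants are independent of $\rho_*\ge1$ until it is fixed in Step 3.

*Step 1: the weighted adjoint.* Let $Q=q/\rho$ on $[0,n]$ and $Q=0$ elsewhere. The function $\psi=P'(D)Q$ is bounded. Since $\rho$ is affine, $Pq=\rho PQ-\psi$. Hence $PQ$ is the measure

$$\nu=\sum_j\frac{r_j}{\rho_j}\delta_j+\frac\psi\rho\,dt. \tag{9}$$

For each root $\lambda$ of $P$, let $\psi_\lambda=P_\lambda(D)Q$, where $P_\lambda(s)=P(s)/(s-\lambda)$. Then $\psi$ is the sum of the $\psi_\lambda$, counted with multiplicity. Each $\psi_\lambda$ vanishes outside $[0,n]$ and satisfies $(D-\lambda)\psi_\lambda=\nu$.

Set $a_j=\int e^{-c|t-j|}d|\nu|(t)$ with $c$ small. If $\operatorname{Re}\lambda\ne0$, integration from the appropriate end gives $\psi_\lambda(t)=O(a_j)$ for $|t-j|\le\ell+1$. The imaginary roots of $P$ are the $i\omega$, $\omega\in\Lambda$, with multiplicities $m_\omega$. For them,

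$$\psi_{i\omega}(t)=-\int_{\tau>t}e^{i\omega(t-\tau)}d\nu(\tau).$$

*Step 2: discretization.* Define

$$\nu_j=\frac{r_j}{\rho_j}+\int l_j\frac\psi\rho\,dt,\qquad E=\sum_j\rho_j\nu_j^2,$$

$$\Psi_{\omega,j}=-\sum_{k\ge j}e^{i\omega(j-k)}\nu_k,\qquad \Phi_j=\sum_{\omega\in\Lambda}|\Psi_{\omega,j}|.$$

The Cauchy–Schwarz inequality gives

$$\Phi_j^2\le CE\big(1+\log(\rho_j/\rho_*)\big). \tag{10}$$

Since the $l_k$ are local and reproduce $e^{-i\omega\tau}$,

$$\psi_{i\omega}(t)=e^{i\omega(t-j)}\Psi_{\omega,j}+O(a_j),\qquad |t-j|\le\ell+1. \tag{11}$$

In particular $|\psi(t)|\le C(\Phi_j+a_j)$ for these $t$. Insert (11) in the definition of $\nu_j$ and use Lemma 3.2(a). This yields

$$r_j=\rho_j\nu_j-\sum_\omega m_\omega\Psi_{\omega,j}+O\big(a_j+\Phi_j/\rho_j\big). \tag{12}$$

Formula (12) also holds for $j<\ell$ and $j>n-\ell$, because there (11) with $t\notin[0,n]$ shows that $\Phi_j=O(a_j)$.

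*Step 3: positivity.* Let $\|\cdot\|$ be the Euclidean norm of a sequence. By (9) and (12),

$$|\nu|([j,j+1))\le C\big(|\nu_j|+(\Phi_j+a_j)/\rho_j\big).$$

Young's convolution inequality gives $\|a\|\le C(\|(\nu_j)\|+\|\Phi/\rho\|+\|a\|/\rho_*)$. Using (10), we obtain for large $\rho_*$

$$\|(\nu_j)\|^2+\|\Phi/\rho\|^2+\|a\|^2\le CE/\rho_*. \tag{13}$$

Next, $|\Psi_{\omega,j+1}|^2=|\Psi_{\omega,j}+\nu_j|^2$ and $\Psi_{\omega,n+1}=0$. Summing over $j$ shows that $\sum_j\nu_j\operatorname{Re}\Psi_{\omega,j}\le0$. By (12) and (13), we can now fix $\rho_*$ so large that $\sum r_j\nu_j\ge E/2$. Since $e(j)=\varepsilon_j-r_j$,

$$\sum_je(j)\nu_j\le C\sqrt{E\log n}-E/2. \tag{14}$$

*Step 4: the constraint.* Integration by parts gives $\int qv/\rho=\int e\,d\nu$. By (7),

$$\int\frac{qv}\rho\le\sum_je(j)\nu_j+C\sum_{k<n}\frac{\Phi_k+a_k}{\rho_k}\int_k^{k+1}|v|. \tag{15}$$

On $(k,k+1)$ we have $Pq=0$. With $R_k=\sup_{(k,k+1)}|q|$, it follows that $|\psi_{i\omega}|\le CR_k/\rho_k$ there. By (11), we may thus replace $\Phi_k$ in (15) by $\Phi_k'=\min(\Phi_k,R_k/\rho_k)$, at the price of a larger constant $C_1$.

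We have $C_1\Phi_k'|v|\le|qv|$ outside the set $\{|q|<C_1R_k/\rho_k\}$. Lemma 3.3, applied to the equation $DPq=0$, bounds the measure of this set by $C\rho_k^{-1/\ell}$. By (10) and (13), the last term of (15) is therefore at most

$$\int\frac{|qv|}\rho+C\sum_k\Big(\frac{\Phi_k}{\rho_k^{1+1/\ell}}+\frac{a_k}{\rho_k}\Big)\le\int\frac{|qv|}\rho+C\sqrt E.$$

Since $|qv|-qv\le C$, (14) and (15) give $E\le C\sqrt{E\log n}+C\log n$. Hence $E\le C\log n$. By (10), (12) and (13), the last $\ell$ residuals are $O(\sqrt{\log n})$. So are the last $\ell$ values $e(j)$, and (4) completes the proof. ■

### B. A matching lower bound

We first show how to remove a defect at the end of the record.

*Lemma 4.1:* Let $\eta\in\mathbb R^{n+1}$ be supported on $j\ge n-\ell$, and let $4\ell\le N\le n/2$. There exist a real $\phi\in\mathcal N$, composed of modes with $\operatorname{Re}\lambda>0$, and an admissible $\tilde r$ supported on $j\ge n-N-\ell$, such that $|\eta_j-\phi(j)-\tilde r_j|\le C|\eta|/N$ for all $j$.

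*Proof:* Index sequences by $k=n-j$ and identify them with generating functions in $w$. A finite sequence is admissible when it is divisible by $\Delta(w)=\prod_\lambda(1-e^\lambda w)$, where $\lambda$ runs over the roots of $L$ with multiplicity. Write $\Delta=\Delta_+\Delta_0$, where $\Delta_+$ contains the factors with $\operatorname{Re}\lambda>0$. Let $\Delta_+^\#=\prod_{\operatorname{Re}\lambda>0}(1-e^{-\lambda}w)$.

Polynomial division gives $\eta\Delta_+^\#=\Delta_+T_1+T_2$ with $\deg T_2<\deg\Delta_+$. The series $T_2/\Delta_+^\#$ represents the samples of a function $\phi$ of the required kind. Moreover $\eta-\phi=\Delta a$, where $a=T_1/(\Delta_+^\#\Delta_0)$. Up to an exponentially decaying sequence, $a_k$ is a sum of terms $U_\omega(k)e^{i\omega k}$ with polynomials $U_\omega$ of degree less than $m_\omega$. All coefficients are $O(|\eta|)$.

Let $\zeta$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Put $\tilde r=\Delta\sum_k\zeta(k/N)a_kw^k$. For $k\le N/2$ this agrees with $\eta-\phi$. For $k>N/2$, the sequence $\eta-\phi$ is exponentially small. There $\tilde r$ is $O(|\eta|/N)$, because the factor $(1-e^{i\omega}w)^{m_\omega}$ takes the $m_\omega$-th difference of $\zeta(k/N)U_\omega(k)$. ■

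*Theorem 4.2:* If **H** holds and the system is oscillatory, then $F_n\ge c\sqrt{\log n}$.

*Proof:* Let $\omega,m,\gamma$ be as in Lemma 3.5. Put $K=\lfloor\frac12\log_4n\rfloor$. For $1\le k\le K$, let $h_k=4^{-k}n\ge\sqrt n$ and $J_k=[n-2h_k,n-h_k]$. The complex amplitude of the error will follow the spiral of Theodorus:

$$Z_1=1,\qquad Z_{k+1}=Z_k+iZ_k/|Z_k|,\qquad |Z_k|^2=k.$$

Choose a smooth $Z(t)$ equal to $0$ for $t\le n/4$, to $Z_k$ on $J_k$, and to $Z_{K+1}$ for $t\ge n-h_K/2$. In the gaps let it move along line segments, with $|Z^{(p)}(t)|\le C(n-t)^{-p}$ for $1\le p\le\ell+1$. Then $\chi=(n-t)^mZ/m!$ satisfies $(-D)^m\chi=Z+O(1)$, and its derivatives of orders $m+1,\dots,\ell+1$ are bounded.

Let $q_0=|\gamma|^2\operatorname{Re}(\chi e^{i\omega t})$, cut off smoothly on $[n-1,n]$, and let $r$ be generated by $q_0$. Lemma 3.2 gives $q=q_0+O(\sqrt K)$ and

$$r_j=\operatorname{Re}\big(\gamma Z(j)e^{i\omega j}\big)+\eta_j+O(1),$$

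where $\eta$ is supported on $j\ge n-\ell$ and $|\eta|\le C\sqrt K$.

On each $J_k$ apply Lemma 3.5 with $M=1$, $\delta=h_k^{-1/2}$, $\vartheta=\arg Z_k$, and a function $B$ with $B(1)=1$. Call the result $v_k$. Wherever $v_k\ne0$ we have $|q_0|\ge cn^{1/4}$, so $q$ is large and has the sign of $v_k$. The error in (8) is $O(h_k^{-1/2})$, and these errors have a bounded sum. Hence $v=\sum v_k$ is bounded, and $e=G*v$ satisfies

$$e(t)=-\operatorname{Re}\big(\gamma Z(t)e^{i\omega t}\big)+O(1).$$

Apply Lemma 4.1 with $N=\lfloor\sqrt n/4\rfloor$, and replace $r$ by $r-\tilde r$ and $e$ by $e-\phi$. This changes neither $v$ nor the values of $q$ on the $J_k$. Now $r_j+e(j)=O(1)$ for all $j$, so Lemma 3.1(b) applies.

Near $n$, the new $e$ differs by $O(1)$ from an element of $\mathcal N$ whose $e^{i\omega t}$ coefficient has modulus $|\gamma|\sqrt{K+1}/2$. By **H** and (4), $|x_e(n)|\ge c\sqrt K$. ■

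## V. Uniform Error of the Spline

Let $d=|\Lambda|$, and for $d\ge2$ put

$$\theta_d:=\frac{d-1}{3d-2}\in\Big[\frac14,\frac13\Big).$$

We call $\Lambda$ *commensurate* if $\Lambda\subset(2\pi/\tau)\mathbb Z$ for some $\tau>0$.

### A. Lower bounds

*Theorem 5.1:* Assume **H**.

(a) For every oscillatory system, $S_n\ge cn^{1/4}$.

(b) If $d\ge2$, all imaginary roots are simple, and $\Lambda$ is commensurate, then $S_n\ge cn^{\theta_d}$.

*Proof:* Fix real $\beta,\zeta\in C_c^\infty(0,1)$ with $\beta\ne0$ and $\zeta=1$ on $[1/4,3/4]$. Take $t_0=n/2$.

(a) Apply Lemma 3.5 with $h=\sqrt n$, $M=n^{1/4}$, $\delta=Mh^{-m}$, $\vartheta=0$ and $B=\beta^{(m)}$. Then $v$ and all three error terms in (8) are bounded. Thus

$$e:=G*v=M\beta^{(m)}(\tilde t)\operatorname{Re}(-i\gamma e^{i\omega t})+O(1).$$

Let $r$ be generated by $q_0=|\gamma|^2\operatorname{Re}(\chi e^{i\omega t})$, where

$$\chi=C_*n^m\zeta(t/n)+i(-1)^mMh^m\beta(\tilde t).$$

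Lemma 3.2(b) gives $r_j+e(j)=O(1)$. On the support of $v$,

$$q=C_*|\gamma|^2n^m\cos\omega t+O(Mh^m),\qquad n^m|\cos\omega t|\ge\delta n^m=Mh^m.$$

For a large constant $C_*$, Lemma 3.1(b) applies. Finally, $\|e\|_\infty\ge cM$.

(b) Put $\epsilon=n^{-1/(3d-2)}$ and $h=\epsilon^{-d}$. Then

$$h\ge n^{1/3},\qquad h\epsilon=n^{\theta_d},\qquad n\epsilon^{d-1}=h^2\epsilon.$$

Fix a polynomial $T$ of degree $d-1$ with $(-1)^kT\ge2$ on $[k,k+\frac12]$ for $0\le k<d$. Let $\phi$ be the real combination of the $e^{i\omega t}$, $\omega\in\Lambda$, whose derivatives of order less than $d$ at $0$ agree with those of $\epsilon^{d-1}T(t/\epsilon)$. Its coefficients are bounded. By Taylor's theorem,

$$(-1)^k\phi\ge\epsilon^{d-1}\quad\text{on}\quad E_k:=[k\epsilon,(k+\tfrac12)\epsilon]+\tau\mathbb Z.$$

Define $W_1=\mathbf 1_{E_0}$ and $W_0=\sum_{k<d}(-1)^k\binom{d-1}k\mathbf 1_{E_k}$. For $\omega\in\Lambda$,

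$$|\widehat W_1(\omega)|\asymp\epsilon,\qquad \widehat W_0(\omega)=(1-e^{-i\omega\epsilon})^{d-1}\widehat W_1(\omega)=O(1/h).$$

Choose $B_0\in C_c^\infty(0,1)$ with $B_0\ge|\beta''|$, and let $v=\beta''(\tilde t)W_1+B_0(\tilde t)W_0$. This function is bounded and $v\phi\ge0$. Lemma 3.4 gives

$$e:=G*v=h\beta'(\tilde t)\sum_\omega\gamma_\omega\widehat W_1(\omega)e^{i\omega t}+O(1),$$

so $\|e\|_\infty\ge ch\epsilon$. Let $r$ be generated by

$$q_0=C_*n\zeta(t/n)\phi(t)+h^2\beta(\tilde t)\sum_\omega|\gamma_\omega|^2\widehat W_1(\omega)e^{i\omega t}.$$

Again $r_j+e(j)=O(1)$ by Lemma 3.2(b). On the support of $v$, we have $q=C_*n\phi+O(h^2\epsilon)$ and $n|\phi|\ge h^2\epsilon$. Lemma 3.1(b) applies for large $C_*$. ■

### B. Upper bounds

Recall that $\xi$ is *badly approximable* if $\inf_{k\ge1}k\operatorname{dist}(k\xi,\mathbb Z)>0$. Every quadratic irrational has this property.

*Theorem 5.2:* Assume **H**, and suppose that $d\ge2$ and all imaginary roots are simple.

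(a) $S_n\le Cn^{\theta_d}$.

(b) If $\Lambda=\{\pm\omega_1,\pm\omega_2\}$ and $\omega_2/\omega_1$ is badly approximable, then $S_n\le C(n\log n)^{1/4}$.

*Proof:* Put $\Gamma(R)=R^{\theta_d}$ in case (a) and $\Gamma(R)=(R\log R)^{1/4}$ in case (b). For large $R$, we have $R^{1/4}\le\Gamma\le R^{1/2}$, and $\Gamma(R)R^{-1/4}$ is nondecreasing.

*Step 1: time spent near zero.* Let $\phi$ be a real combination of the $e^{i\omega t}$, $\omega\in\Lambda$, whose coefficient vector has norm one. We claim that, for each fixed $C_1$ and every interval $J$ of length $T=R/\Gamma^2$,

$$|\{t\in J:|\phi(t)|\le C_1/\Gamma\}|\le C\Gamma. \tag{16}$$

In case (a), Lemma 3.3 gives the bound $CT\Gamma^{-1/(d-1)}=C\Gamma$.

In case (b), after relabelling and up to a factor of order one, $\phi=\cos(\omega_1t+\vartheta_1)+a\cos(\omega_2t+\vartheta_2)$ with $|a|\le1$. For small $\epsilon$, the subset $\{|\cos X+a\cos Y|\le\epsilon\}$ of the torus has area at most

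$$C\int_0^{2\pi}\frac{\epsilon\,dY}{\sqrt{\epsilon+1-|\cos Y|}}\le C\epsilon\log(1/\epsilon).$$

By bad approximability, the map $(t,s)\mapsto(\omega_1t+\vartheta_1,\ \omega_2t+\vartheta_2+s)$ from $J\times[0,c/T]$ to the torus is injective. It has constant Jacobian. Since $1/T\le1/\Gamma$, the measure in (16) is at most $CT\Gamma^{-1}\log R=C\Gamma$.

*Step 2: modal coordinates.* Let $e,v,r,q$ be as in Lemma 3.1(a). Theorem 4.1, applied also to the time-reversed system, gives $|x_e(0)|+|x_e(n)|\le C\sqrt{\log n}$. The part of $e$ belonging to the imaginary eigenvalues is

$$e_c=\sum_\omega z_\omega(t)e^{i\omega t},\qquad z_\omega'=\gamma_\omega e^{-i\omega t}v.$$

The vector $z$ has a bounded derivative and is $O(\sqrt{\log n})$ at both ends. Integrate the stable part of $x_e$ forward and the unstable part backward. Both are then bounded by $C+C\sqrt{\log n}\,e^{-c\min(t,n-t)}$. It therefore suffices to bound $z$, and

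$$r_j=-e_c(j)+O\big(1+\sqrt{\log n}\,e^{-c\min(j,n-j)}\big). \tag{17}$$

Put $p_\omega(t)=\sum_{j>t}r_je^{i\omega j}$ and $q_c=\sum_\omega\gamma_\omega p_\omega e^{-i\omega t}$. By (5) and (6), $|q-q_c|\le C\sum_je^{-c|t-j|}|r_j|$. Comparing the cost of $\hat f$ with that of $f$ gives $\sum r_j^2\le Cn$, so $|p|\le Cn$.

*Step 3: local energy.* Fix $t_0\in[0,n]$, and let $R=|p(t_0)|+\log n\le C_0n$, with $C_0\ge1$. Define

$$\rho=R+|t-t_0|,\qquad w=\rho^{-3/4},\qquad \mathcal W=\int_0^nw,\qquad X=\int_0^nw|z|^2,$$

and put $\mathcal E=\mathcal W+\sqrt{\mathcal WX}+X/R$. Note that $(\log n)\max w\le C\mathcal W\le Cn^{1/4}$.

We have $q_cv=\sum p_\omega z_\omega'$ and $|q_cv|\le q_cv+C+C|q-q_c|$. Integration by parts and (17) give

$$\begin{aligned}\int w|q_cv|&\le\sum_jw(j)r_je_c(j)+\int|w'||p||z|+C\mathcal E\\&\le-\sum_jw(j)e_c(j)^2+\int|w'||p||z|+C\mathcal E.\end{aligned} \tag{18}$$

The functions $wz_\omega\overline{z_{\omega'}}$ have end values and total variation $O(\mathcal E)$. By **H**, the partial sums of $e^{i(\omega-\omega')j}$ are bounded for $\omega\ne\omega'$. Summation by parts thus gives $\sum w(j)e_c(j)^2=X+O(\mathcal E)$.

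The same argument and (17) show that $\overline{p_\omega(t)-p_\omega(t_0)}=\int_{t_0}^tz_\omega+O(\rho(t)+|z(t)|)$. With $Y(t)=\big|\int_{t_0}^t|z|\big|$, this gives $|p|\le Y+C(\rho+|z|)$.

Let $I=\int\rho^{-7/4}Y|z|$. As in Hardy's inequality, integration by parts on each side of $t_0$ gives $\int\rho^{-11/4}Y^2\le\frac87I$. Cauchy–Schwarz then gives $I\le\frac87X$. Hence

$$\int|w'||p||z|\le\tfrac34I+C\mathcal E\le\tfrac67X+C\mathcal E.$$

Inserting these estimates in (18), we obtain $X/7+\int w|q_cv|\le C\mathcal E$. Since $R\ge\log n$ is large, the left side is $O(\mathcal W)$. With $K=(C_0n/R)^{1/4}\ge1$, it follows that

$$\int_{[0,n]\cap[t_0-R,t_0+R]}\big(|z|^2+|q_cv|\big)\le CRK. \tag{19}$$

*Step 4: the value at $t_0$.* Let $J\subset[0,n]$ be an interval containing $t_0$, of length $h=R/(K\Gamma^2)\le\sqrt R$. By (19), $\min_J|z|\le CK\Gamma$. Hence

$$|z(t_0)|\le CK\Gamma+C\int_J|v|.$$

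If $h\le\log n$, the integral is $O(K\Gamma)$, since $K\Gamma\ge n^{1/4}$.

Otherwise $R>\log^2n$, so $|p(t_0)|\ge R/2$. By (17) and (19), the variation of $p$ on $J$ is at most $C(\sqrt{hRK}+h)\le CR/\Gamma$. Thus on $J$, the function $q_c$ is within $CR/\Gamma$ of a fixed trigonometric sum whose coefficient vector has norm at least $cR$. By (16), the subset of $J$ where $|q_c|\le R/\Gamma$ has measure $O(\Gamma)$. On the rest of $J$, (19) gives $\int|v|\le CK\Gamma$.

In both cases $|z(t_0)|\le CK\Gamma(R)\le C\Gamma(C_0n)$, which proves the theorem. ■

## VI. Systems Without Oscillatory Modes

We finally show that oscillation is the only cause of growth. We use Shadrin's theorem [14]: on any compact interval, the $L_2$-orthogonal projector onto splines of degree less than $m$ with any finite set of simple knots has $L_\infty$ norm at most $C_m$.

*Lemma 6.1:* Let $m\ge1$, $\beta>0$ and $z\in W^{m,\infty}[0,T]$, and let $p\in W^{m,\infty}(\mathbb R)$ be supported in $[0,T]$. Suppose that $|z^{(m)}|\le1$, and that $pz^{(m)}\ge0$ wherever $|p|>\beta$. With $g=z+(-D)^mp$,

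$$\|z\|_\infty\le C\big(\|g\|_\infty+\sqrt\beta\big),$$

where $C$ depends only on $m$.

*Proof:* Dividing $t$, $z$, $p$ by $\beta^{1/(2m)}$, $\sqrt\beta$, $\beta$ respectively, we may assume $\beta=1$. Put $\theta=z^{(m)}/p$ where $|p|>1$, and $\theta=1$ elsewhere. Then $0\le\theta\le1$ and $z^{(m)}=\theta(p+w)$ with $|w|\le2$. We treat the responses to $g$ and $w$ separately.

*The response to $g$.* Let $\Pi$ project $L_2[0,T]$ onto the orthogonal complement of the polynomials of degree less than $m$. Put $k_\tau=\Pi(\cdot-\tau)_+^{m-1}/(m-1)!$ and $\mathcal G=\int\theta(\tau)\,k_\tau\otimes k_\tau\,d\tau$. Define

$$z_1=g-(I+\mathcal G)^{-1}\Pi g,\qquad p_1(\tau)=\langle k_\tau,g-z_1\rangle.$$

Then $z_1+(-D)^mp_1=g$ and $z_1^{(m)}=\theta p_1$, and $p_1$ vanishes to order $m$ at both ends.

For finitely many vectors $\kappa_j$, we use the determinantal averaging identity (cf. [2], [10])

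$$\Big(I+\sum_j\kappa_j\otimes\kappa_j\Big)^{-1}=\frac{\sum_SD_S(I-P_S)}{\sum_SD_S}.$$

Here $D_S$ is the Gram determinant of $(\kappa_j)_{j\in S}$, and $P_S$ projects onto their span. To verify it, add $\operatorname{diag}(1,\dots,1,0)$ to the Gram matrix of the $\kappa_j$ and one further vector. Then compute the determinant both by a Schur complement and by expansion in principal minors.

The operator $\mathcal G$ is a norm limit of such sums, with each $\kappa_j$ a multiple of some $k_\tau$. Hence $z_1$ is an $L_2$ limit of convex combinations of spline projections of $g$. Shadrin's theorem gives $\|z_1\|_\infty\le C\|g\|_\infty$.

*The response to $w$.* The pair $z_2=z-z_1$, $p_2=p-p_1$ satisfies $z_2=-(-D)^mp_2$ and $z_2^{(m)}=\theta(p_2+w)$. Put $E(J)=\int_J(z_2^2+\theta p_2^2)$.

Suppose that $\int_J\theta=1$, so that $|J|\ge1$. Split $J$ into $2m$ intervals of equal $\theta$-mass. In every second one, choose a point where $p_2^2\le2mE(J)$. These $m$ points are at least $1/(2m)$ apart. Polynomial interpolation at them and Rolle's theorem give

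$$\|p_2^{(k)}\|_{L_2(J)}\le C|J|^{m-k}\sqrt{E(J)},\qquad 0\le k<m. \tag{20}$$

Fix $t_0$. Let $I_k$ extend from $t_0$ in each direction until it has gained $\theta$-mass $k$ on that side or has reached an end of $[0,T]$. Take a smooth cutoff $\zeta$ that equals $1$ on $I_k$ and decreases to $0$ across each component of $I_{k+1}\setminus I_k$. On a side where $I_{k+1}$ reaches the end, keep $\zeta=1$ instead. Integrating $\int\zeta p_2z_2^{(m)}$ by parts and using (20), we obtain

$$E(I_k)\le C(k+1)+C\big(E(I_{k+1})-E(I_k)\big).$$

Thus $E(I_k)\le\kappa E(I_{k+1})+C(k+1)$ with $\kappa<1$. The usual hole-filling iteration gives $E(I_1)\le C$, and then $\int_{I_1}|z_2^{(m)}|^2\le C$.

If $T\ge1$, then $I_1$ contains a unit interval containing $t_0$, so $|z_2(t_0)|\le C$ by Sobolev's inequality. If $T<1$, the same bound follows from Rolle's theorem: $z_2$ is orthogonal to the polynomials of degree less than $m$, so it has $m$ zeros. ■

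*Theorem 6.1:* If **H** holds and the system is not oscillatory, then $F_n\le S_n\le C$.

*Proof:* Write $L(s)=s^mL_0(s)$, where $L_0$ has no imaginary root. Put $z=L_0(D)e$ and $M=1+\|z\|_\infty$, so that $z^{(m)}=v$. Extend $z$ to $\mathbb R$ by its end values, or by zero if $m=0$. Let $G_1$ be the exponentially decaying fundamental solution of $L_0$, with $G_1=\delta_0$ if $L_0=1$. Then $e=G_1*z+\phi$ on $[0,n]$, with $L_0\phi=0$.

The function $\phi$ is a sum of two boundary layers, controlled by its first and last $\ell$ samples. Hence the $\ell_1$ and $\ell_2$ norms of its samples are equivalent, uniformly in $n$. Admissibility of $r$ gives $\sum\phi(j)^2\le CM\sum|\phi(j)|$, so $\sum|\phi(j)|\le CM$. Thus $|e(j)|+|r_j|\le CM$, and by (4) it suffices to bound $M$. This is immediate if $m=0$.

Let $m\ge1$ and $1\le h\le n$. Taylor's theorem and Markov's inequality on intervals of length $h$ give $h\|z'\|_\infty\le CM_h$, where $M_h=M+h^m$. Also $G_1*z=z/L_0(0)+O(\|z'\|_\infty)$. By (6), $\mu:=(-D)^mq$ is the measure $\sum_jr_jG_1(j-\cdot)$. For every interval $J\subset[0,n]$ of length at most $2h$, it follows that

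$$\mu(J)=\frac1{L_0(0)}\sum_{j\in J}r_j+O(M)=-\frac1{L_0(0)^2}\int_Jz+O(M_h).$$

So the measure $\nu=z\,dt+L_0(0)^2\mu$ on $[0,n]$ satisfies $|\nu(J)|\le CM_h$ for all such $J$.

Partition $[0,n]$ into intervals with lengths in $[h,2h]$. On each, let $g$ be the polynomial of degree less than $m$ with the same moments of order less than $m$ as $\nu$. Integration by parts gives $|g|\le CM_h/h$. Moreover $\nu-g\,dt=(-D)^mp_0$, where $p_0$ is supported in $[0,n]$ and $|p_0|\le Ch^{m-1}M_h$.

The function $p=L_0(0)^2q-p_0$ satisfies $z+(-D)^mp=g$. By Lemma 3.1(a), $pv\ge0$ wherever $|p|>Ch^{m-1}M_h$. Lemma 6.1, applied after division by $\mu_2-\mu_1$, yields

$$M\le1+\frac{C(M+h^m)}h+C\sqrt{h^{m-1}(M+h^m)}.$$

Taking $h$ to be a sufficiently large constant gives $M\le C$. ■
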